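# A short proof of the risk bound for wavelet thresholding of evolutionary spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of von Sachs and Schneider on soft wavelet thresholding of a short-time periodogram. The data are $T$ observations of a Gaussian locally stationary process whose transfer function has bounded first derivatives and whose spectrum lies in a periodic Hölder ball of order $\sigma\ge1$. The wavelets are localized and sufficiently regular, the Lipschitz taper vanishes at its endpoints, and the segment length lies between the orders $T^{1/4}$ and $o(T^{1/2})$. For every fixed $K>0$, the threshold $KT^{-1/2}\log T$ gives an $L_2$-risk of order at most $T^{-r}(\log T)^{2r}$, where $r=\sigma/(\sigma+1)$. This contains the original bound $T^{-r}(\log T)^2$. The proof uses summation by parts, Parseval's identity and the Laplace transform of a $\chi^2$ variable.

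## 1 Introduction

The time-varying spectrum of a non-stationary series can be estimated by computing periodograms on short segments and smoothing them over time and frequency. Von Sachs and Schneider [12] proposed to do the smoothing by thresholding in a two-dimensional wavelet basis. Their main result, Theorem 4.10, concerns Gaussian locally stationary processes and Hölder classes of order $\sigma\ge1$. Under conditions recalled in Section 4.3, it bounds the integrated mean squared error by a multiple of $T^{-r}(\log T)^2$, where $r=2\sigma/(2\sigma+2)$.

The proof in [12] depends on two substantial pieces of earlier work. The bias and variance of the empirical coefficients are adapted from Dahlhaus's asymptotic theory of integrated periodograms [4]. The passage from these to the risk follows Gao [8], who transferred the theory of Donoho and Johnstone to periodogram noise. The later work of Neumann and von Sachs [11] treats anisotropic classes by cumulant methods, but for a different estimator. We know of no other proof for the estimator of [12].

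Our proof needs none of these results. It rests on two observations.

First, we compare each empirical coefficient with the corresponding coefficient of $g$, the spectrum convolved with the spectral window. The difference between $g$ and the spectrum is small in $L_2$, and soft thresholding, being a contraction, cannot amplify it. The remaining bias of each coefficient lies far below the threshold. No bias expansion is therefore needed.

Second, the periodogram is the squared modulus of a linear image of white noise, under a map of squared norm $O(1/T)$. One application of the Cauchy–Schwarz inequality then replaces the variance calculation. Covariances between segments are never computed, and overlapping and disjoint segments are treated together.

The individual tools are known. Lemma 4.1 is a form of Donoho's deterministic shrinkage argument [7]. Norm bounds for locally stationary covariance matrices go back to [3], and the smoothing effect of a taper is classical [2]. The coefficients are diagonalized as quadratic forms already in [8] and [12]. Our bound on their Laplace transform is the standard one of Laurent and Massart [9], Lemma 1. Bounds of this kind have been applied to stationary spectra in [1], and to other statistics of locally stationary processes in [5] and [13]. What we contribute is the short route through these tools. Every probabilistic estimate is proved below, and only textbook facts about wavelets and Hölder spaces are quoted.

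Section 2 collects those facts, and Section 3 describes the model and the periodogram. Section 4 contains the proof and ends with the main result, Theorem 4.7. Section 5 explains why the taper has to vanish at its endpoints, a condition that is implicit in [12].

## 2 Periodic wavelet bases and Hölder classes

Let $\mathbb T=\mathbb R/\mathbb Z$. We identify $\mathbb T^2$ with the set of $(u,\omega)\in[0,1)\times[-\frac12,\frac12)$. The notation $x\lesssim y$ means $x\le\text{const}\cdot y$.

Let $\tilde\varphi,\tilde\psi$ be the real scaling function and wavelet of an orthonormal multiresolution analysis. We call them *localized* if they and their first derivatives decay faster than any power. The Battle–Lemarié splines used in [12] have this property.

Periodization and tensor products give an orthonormal basis $\{\Psi_\nu\}$ of $L_2(\mathbb T^2)$. It consists of $\Psi_0=1$ and, on each level $j\ge0$, the $3\cdot4^j$ functions

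$$\varphi_{jk_1}(u)\psi_{jk_2}(\omega),\qquad \psi_{jk_1}(u)\varphi_{jk_2}(\omega),\qquad \psi_{jk_1}(u)\psi_{jk_2}(\omega).$$

For $N=2^J$, let $\mathcal J$ consist of the index $0$ and all indices of level $j<J$, so that $|\mathcal J|=N^2$. By scaling and localization, each one-dimensional factor $\chi$ of level $j$ satisfies $\|\chi\|_\infty+\|\chi'\|_1\lesssim2^{j/2}$ and $\|\chi\|_1\lesssim2^{-j/2}$. Hence

$$\|\Psi_\nu\|_\infty\lesssim N,\qquad \|\partial_u\Psi_\nu\|_1\lesssim1\qquad(\nu\in\mathcal J).\tag{2.1}$$

Let $\Lambda^\sigma(C)$ be the ball of radius $C$ in the Hölder space of order $\sigma$ on $\mathbb T^2$, with Zygmund's definition for integer $\sigma$. Suppose that the moments of $\tilde\psi$ of orders $0,\dots,\lfloor\sigma\rfloor$ vanish. Then every $f\in\Lambda^\sigma(C)$ satisfies the standard estimates

$$|\langle f,\Psi_\nu\rangle|\lesssim2^{-j(\sigma+1)}\qquad(\nu\text{ of level }j),\tag{2.2}$$

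$$|f(u,\omega+x)+f(u,\omega-x)-2f(u,\omega)|\lesssim|x|^\rho\qquad(0<\rho\le\sigma,\ \rho<2).\tag{2.3}$$

Both follow from the Littlewood–Paley decomposition $f=\sum_{l\ge0}f_l$, in which $\|\partial^\alpha f_l\|_\infty\lesssim2^{l(|\alpha|-\sigma)}$ (see [10]). Indeed, Taylor's formula bounds the contributions of $f_l$ by multiples of $2^{-j-l\sigma}\min(1,2^{(l-j)(\lfloor\sigma\rfloor+1)})$ and $2^{-l\rho}\min(1,4^lx^2)$ respectively, and one sums over $l$.

## 3 Locally stationary processes and their local periodogram

Write $e_t(\omega)=\exp(2\pi\mathrm i\,t\omega)$. We use Dahlhaus's model [4] in the centred Gaussian form adopted in [12].

**Definition 3.1:** *A real centred Gaussian array $X_t=X_{t,T}$, $1\le t\le T$, is locally stationary with transfer function $A$ if*

$$X_t=\int_{\mathbb T}A^o_{t,T}(\omega)\,e_t(\omega)\,d\xi(\omega),\qquad \sup_{t,\omega}|A^o_{t,T}(\omega)-A(t/T,\omega)|\le\frac LT,\tag{3.1}$$

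*where $\xi$ has orthonormal increments and $L$ is a constant. Its evolutionary spectrum is $f=|A|^2$.*

Let $\Gamma$ be the covariance matrix of $X=(X_1,\dots,X_T)$, and let $|a|$ denote the Euclidean norm of a vector $a$. Orthonormality of the increments gives

$$E\Big|\sum_ta_tX_t\Big|^2=\Big\|\sum_ta_te_tA^o_{t,T}\Big\|_{L_2(\mathbb T)}^2\qquad(a\in\mathbb C^T).\tag{3.2}$$

The data are cut into $M$ segments of length $N=2^J$ with shift $S$, where $1\le S\le N$ and $T=S(M-1)+N$. Segment $i$, for $0\le i<M$, consists of the times $Si<t\le Si+N$. Its rescaled midpoint is $u_i=(Si+N/2)/T$.

To $u\in[0,1)$ we attach the segment $i(u)=\lfloor Mu\rfloor$, and we put $\bar u=u_{i(u)}$. Since $uT=S\cdot Mu+(N-S)u$, we have

$$Si(u)\le uT\le Si(u)+N,\qquad\text{that is,}\qquad|\bar u-u|\le\frac N{2T}.\tag{3.3}$$

Given a taper $h:[0,1]\to[0,1]$, put $h_s=h(s/N)$ for $0\le s<N$ and $h_s=0$ for all other integers $s$. Let $H=\sum_sh_s^2$, and define a linear map $W:\mathbb R^T\to L_2(\mathbb T^2;\mathbb C)$ by

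$$(Wx)(u,\omega)=H^{-1/2}\sum_{s=0}^{N-1}h_s\,x_{Si(u)+s+1}\,e_s(-\omega).$$

The local periodogram of [12] is then

$$I_N(\bar u,\omega)=|(WX)(u,\omega)|^2.$$

Finally, we define the spectral window and the smoothed spectrum:

$$F(x)=\frac1H\Big|\sum_sh_se_s(x)\Big|^2,\qquad g(u,\omega)=\int_{-1/2}^{1/2}F(x)f(u,\omega+x)\,dx.$$

The window $F$ is an even probability density on $[-\frac12,\frac12]$.

## 4 The risk of the wavelet threshold estimate

### 4.1 A deterministic property of soft thresholding

The soft threshold rule is $\delta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$. It is odd, non-decreasing and 1-Lipschitz.

**Lemma 4.1:** *For real $d,b,z$ and $\lambda>0$,*

$$|\delta_\lambda(d+b+z)-d|\le\min(|d|,2\lambda)+|b|+(|z|-\lambda)_+.$$

**Proof:** By symmetry, assume $d\ge0$. Let $z'$ be the point of $[-\lambda,\lambda]$ nearest to $z$. Replacing $b+z$ by $z'$ changes the left side by at most $|b|+(|z|-\lambda)_+$. By monotonicity, $\delta_\lambda(d+z')$ lies between $\delta_\lambda(d-\lambda)=(d-2\lambda)_+$ and $\delta_\lambda(d+\lambda)=d$. ■

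### 4.2 Wavelet coefficients of spectrum and periodogram

Put $\bar\Psi_\nu(u,\omega)=\Psi_\nu(\bar u,\omega)$. The true coefficients are $d_\nu=\langle f,\Psi_\nu\rangle$, and the empirical ones are

$$\check d_\nu=\frac1M\sum_{i=0}^{M-1}\int_{\mathbb T}I_N(u_i,\omega)\Psi_\nu(u_i,\omega)\,d\omega=\int_{\mathbb T^2}|WX|^2\,\bar\Psi_\nu.\tag{4.1}$$

For a fixed $K>0$, the estimator is

$$\tilde f_T=\check d_0+\sum_{\nu\in\mathcal J\setminus\{0\}}\delta_{\lambda_T}(\check d_\nu)\,\Psi_\nu,\qquad\lambda_T=KT^{-1/2}\log T.\tag{4.2}$$

These are the definitions (4.4), (4.5), (4.12) and (4.13) of [12]. We shall apply Lemma 4.1 to the decomposition

$$\check d_\nu=d_\nu+b_\nu+z_\nu,\qquad b_\nu=\langle g-f,\Psi_\nu\rangle,\qquad z_\nu=\check d_\nu-\langle g,\Psi_\nu\rangle.\tag{4.3}$$

### 4.3 Statistical behavior of the local periodogram

Fix $\sigma\ge1$ and put $r=\sigma/(\sigma+1)$. Then $2r\le\sigma$ and $2r<2$.

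**Assumptions:**

(A1) $A$ is differentiable, and $A$ and its first partial derivatives are bounded by $L$.

(A2) $\tilde\varphi$ and $\tilde\psi$ are differentiable and localized.

(A3) $T^{1/4}\lesssim N=o(T^{1/2})$.

(A4) $h$ is Lipschitz, $h\not\equiv0$, and $h(0)=h(1)=0$.

(A5) The moments of $\tilde\psi$ of orders $0,\dots,\lfloor\sigma\rfloor$ vanish.

From now on, implied constants depend only on $\sigma,C,L,K,h$, the wavelets and the constant in (A3). All estimates hold for $T\ge T_0$, where $T_0$ may also depend on the sequence $N=N(T)$. In particular, $H\asymp N$ and $MS\ge T-N\ge T/2$.

**Remark 4.2** These assumptions cover the setting of [12].

- The bound on $A$ itself is automatic when $f\in\Lambda^\sigma(C)$, after enlarging $L$.
- Our (A3) is weaker than the original, and it allows every shift $1\le S\le N$.
- A continuous taper with piecewise bounded second derivative is Lipschitz.
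- The $C^\sigma$ regularity of the wavelet required in [12] gives (A5). Indeed, a rapidly decreasing orthonormal wavelet with bounded continuous derivatives up to order $m$ has vanishing moments up to order $m$ ([6], Corollary 5.5.2).

We have written out two conditions that [12] uses without listing them. One is the localization of the wavelets. The other is $h(0)=h(1)=0$, which underlies the periodogram bias $O(N^{-2})$ invoked in Remark 4.5 there. Section 5 shows that the endpoint condition can be dropped for $\sigma=1$, and that the theorem is false without it for every $\sigma>1$.

Local stationarity enters the proof only through the following lemma.

**Lemma 4.3:** *Assume (A1). Let $a\in\mathbb C^T$ be supported on $p<t\le q$, where $0\le p<q\le T$ are integers, and let $p\le uT\le q$. Then*

$$\left|\Big(E\Big|\sum_ta_tX_t\Big|^2\Big)^{1/2}-\Big(\int_{\mathbb T}f(u,x)\Big|\sum_ta_te_t(x)\Big|^2dx\Big)^{1/2}\right|\le4L\,\frac{q-p}T\,|a|.$$

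**Proof:** Put $D_t=A^o_{t,T}-A(u,\cdot)$ and $P_t=\sum_{s\le t}a_se_s$. By (3.2) and the triangle inequality, the left side is at most the $L_2(\mathbb T)$-norm of

$$\sum_ta_te_tD_t=P_qD_q+\sum_{p<t<q}P_t\,(D_t-D_{t+1}).$$

Parseval's identity gives $\|P_t\|_2\le|a|$. By (3.1) and (A1), $\|D_q\|_\infty\le L(q-p+1)/T$ and $\|D_t-D_{t+1}\|_\infty\le3L/T$. Adding these bounds proves the claim. ■

**Corollary 4.4:** *Assume (A1), (A3) and (A4). Then*

$$E|WX|^2=g+O(N/T)\lesssim1\quad\text{uniformly on }\mathbb T^2,\tag{4.4}$$

$$\|W\Gamma^{1/2}v\|_2^2\lesssim|v|^2/T\quad\text{for all }v\in\mathbb R^T.\tag{4.5}$$

**Proof:** Fix $(u,\omega)$. By (3.3), the lemma applies with $p=Si(u)$, $q=p+N$ and $a_{p+s+1}=H^{-1/2}h_se_s(-\omega)$. Here $|a|=1$ and $|\sum_ta_te_t(x)|^2=F(x-\omega)$. Thus $(E|WX|^2)^{1/2}=g^{1/2}+O(N/T)$. Since $g\le L^2$, squaring gives (4.4).

With $p=0$ and $q=T$, the lemma gives $|\Gamma^{1/2}v|\le5L|v|$. Each time point lies in at most $2N/S$ segments, so Parseval's identity yields

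$$\|Wx\|_2^2=\frac1{MH}\sum_{i=0}^{M-1}\sum_{s=0}^{N-1}h_s^2\,x_{Si+s+1}^2\le\frac{2N}{MSH}\,|x|^2\lesssim\frac{|x|^2}T.$$

Taking $x=\Gamma^{1/2}v$ proves (4.5). ■

Next we bound all the $b_\nu$ at once.

**Lemma 4.5:** *If (A4) holds and $f\in\Lambda^\sigma(C)$, then $\|g-f\|_2\lesssim N^{-2r}$.*

**Proof:** For $|x|\le\frac12$ we have $4|x|\le|1-e_1(x)|$. The extension of $h$ by zero is Lipschitz, so

$$16\int x^2F(x)\,dx\le\int|1-e_1(x)|^2F(x)\,dx=\frac1H\sum_{s\in\mathbb Z}(h_s-h_{s-1})^2\lesssim N^{-2}.$$

Now use the evenness of $F$, then (2.3) with $\rho=2r$, and then Jensen's inequality:

$$|g-f|\lesssim\int|x|^{2r}F(x)\,dx\le\Big(\int x^2F(x)\,dx\Big)^r\lesssim N^{-2r}.\qquad■$$

### 4.4 The tails of the empirical wavelet coefficients

**Proposition 4.6:** *Assume (A1)–(A4). Uniformly in $\nu\in\mathcal J$,*

$$E\,(|z_\nu|-\lambda_T)_+^2\lesssim T^{-2}.$$

**Proof:** We drop the index $\nu$.

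a) *The mean.* By (3.3), $|\bar\Psi-\Psi|(u,\omega)$ is at most the integral of $|\partial_u\Psi(\cdot,\omega)|$ over the interval of length $N/T$ centred at $u$. Integrating over $\mathbb T^2$ and using (2.1), we obtain

$$\|\bar\Psi-\Psi\|_1\lesssim\frac NT,\qquad\|\bar\Psi\|_2^2\le1+2\|\Psi\|_\infty\|\bar\Psi-\Psi\|_1\lesssim1+\frac{N^2}T\lesssim1.$$

Together with (4.4), this gives

$$Ez=\int\big(E|WX|^2-g\big)\bar\Psi+\int g\,(\bar\Psi-\Psi)=O(N/T).\tag{4.6}$$

b) *The eigenvalues.* Choose an orthonormal basis $v_1,\dots,v_T$ of $\mathbb R^T$ that diagonalizes the real quadratic form $v\mapsto\int|W\Gamma^{1/2}v|^2\,\bar\Psi$. Put $y_m=W\Gamma^{1/2}v_m$. Only the law of $X$ matters, so we may write $X=\sum_m\eta_m\Gamma^{1/2}v_m$ with independent standard normal variables $\eta_m$. Then

$$\check d=\sum_m\kappa_m\eta_m^2,\qquad\kappa_m=\int|y_m|^2\,\bar\Psi.$$

By Corollary 4.4,

$$\|y_m\|_2^2\lesssim\frac1T,\qquad\sum_m|y_m|^2=E|WX|^2\lesssim1.$$

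The first bound and (2.1) give $|\kappa_m|\lesssim N/T$. Both bounds and the Cauchy–Schwarz inequality give

$$\sum_m\kappa_m^2\le\sum_m\|y_m\|_2^2\int|y_m|^2\,\bar\Psi^2\lesssim\frac1T\int\bar\Psi^2\lesssim\frac1T.$$

c) *The Laplace transform.* Let $\theta=\pm\sqrt T/K$. Since $N=o(\sqrt T)$, we have $|\theta\kappa_m|\le\frac14$ for large $T$. For $|x|\le\frac14$,

$$\log Ee^{x\eta_m^2}=-\tfrac12\log(1-2x)\le x+2x^2.$$

As $z=Ez+\sum_m\kappa_m(\eta_m^2-1)$, parts a) and b) yield

$$\log Ee^{\theta z}\le\theta\,Ez+2\theta^2\sum_m\kappa_m^2\lesssim1.$$

Adding the two signs gives $Ee^{|\theta z|}\lesssim1$. Finally, $x_+^2\le e^x$ for all real $x$, and $|\theta|\lambda_T=\log T$. Therefore

$$E\,(|z|-\lambda_T)_+^2\le\theta^{-2}e^{-|\theta|\lambda_T}\,Ee^{|\theta z|}\lesssim T^{-2}.\qquad■$$

### 4.5 The resulting risk bound

**Theorem 4.7:** *Let $\sigma\ge1$, $r=2\sigma/(2\sigma+2)$ and $K>0$. Assume (A1)–(A5), and let $\tilde f_T$ be given by (4.2). Then, for all sufficiently large $T$,*

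$$\sup_{f\in\Lambda^\sigma(C)}E\|\tilde f_T-f\|^2_{L_2(\mathbb T^2)}\lesssim T^{-r}(\log T)^{2r}.$$

*The supremum runs over all processes of Definition 3.1 that satisfy (A1) with the given $L$ and have spectrum in $\Lambda^\sigma(C)$.*

**Proof:** Write $\lambda=\lambda_T$. We may assume $\lambda\le1$. Apply Lemma 4.1 to (4.3) for $\nu\in\mathcal J\setminus\{0\}$. For the unthresholded coefficient, use $|\check d_0-d_0|\le\lambda+|b_0|+(|z_0|-\lambda)_+$. Parseval's identity then gives

$$E\|\tilde f_T-f\|_2^2\lesssim\Big(\lambda^2+\sum_{\nu\ne0}\min(d_\nu^2,\lambda^2)\Big)+\Big(\sum_\nu b_\nu^2+\sum_{\nu\notin\mathcal J}d_\nu^2\Big)+\sum_{\nu\in\mathcal J}E(|z_\nu|-\lambda)_+^2.$$

a) By (2.2), the first bracket is at most a multiple of

$$\lambda^2+\sum_{j\ge0}\min(2^{-2j\sigma},4^j\lambda^2)\lesssim\lambda^{2r}\lesssim T^{-r}(\log T)^{2r}.$$

Here the sum splits into two geometric series at $2^{j(\sigma+1)}=1/\lambda$.

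b) We have $\sum_\nu b_\nu^2=\|g-f\|_2^2$. By Lemma 4.5 and (2.2), the second bracket is at most a multiple of

$$N^{-4r}+N^{-2\sigma}\le2N^{-4r}\lesssim T^{-r}.$$

c) By Proposition 4.6, the last sum is $O(N^2T^{-2})=O(T^{-1})$. ■

**Remark 4.8** Since $2r<2$, the risk is $o\big(T^{-r}(\log T)^2\big)$ uniformly over the class. Hence the bound $\tilde C\,T^{-r}(\log T)^2$ of [12], Theorem 4.10, holds for large $T$ with any prescribed $\tilde C>0$. In particular, it holds with a constant depending on $C$ and $\sigma$ only. The other fixed quantities affect only how large $T$ must be.

## 5 The role of the taper

This section is not needed for Theorem 4.7. The condition $h(0)=h(1)=0$ was used only in Lemma 4.5, and we now examine what happens without it.

### 5.1 The case $\sigma=1$

Let $h\not\equiv0$ be any Lipschitz taper. The Fourier coefficients of $F$ are $w_k=H^{-1}\sum_sh_sh_{s+k}$. The total variation of the sequence $(h_s)$ is bounded uniformly in $N$, so

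$$|1-w_k|\le\frac1H\sum_s|h_{s+k}-h_s|\lesssim\frac{|k|}N.$$

Parseval's identity and (A1) give $\|g-f\|_2\lesssim N^{-1}\|\partial_\omega f\|_2\lesssim N^{-1}$. This is the conclusion of Lemma 4.5 for $\sigma=1$. In this case, therefore, Theorem 4.7 holds without the endpoint condition.

### 5.2 An example for $\sigma>1$

Consider the stationary Gaussian process with

$$f(u,\omega)=\varepsilon(2+\cos2\pi\omega),\qquad A^o_{t,T}=A=\sqrt f.$$

For small $\varepsilon>0$ it satisfies (A1), and $f\in\Lambda^\sigma(C)$. Fix an index $\nu$ with $\beta=\langle\varepsilon\cos2\pi\omega,\Psi_\nu\rangle\ne0$. Then $b_\nu=-(1-w_1)\beta$.

Take $h\equiv1$, so that $1-w_1=1/N$. Take also $S=1$ and $N\asymp T^\gamma$ with $\frac14<\gamma<\frac r2$, which is possible because $\sigma>1$. These choices satisfy the literal wording of (A3) and (A4) in [12]. For large $T$,

$$\|\tilde f_T-f\|_2\ge|\delta_{\lambda_T}(\check d_\nu)-d_\nu|\ge\frac{|\beta|}N-\lambda_T-|z_\nu|.$$

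The proof of Proposition 4.6 still applies, and it gives $E|z_\nu|\lesssim\lambda_T=o(1/N)$. The risk is therefore at least a positive multiple of $T^{-2\gamma}$, which is not $O\big(T^{-r}(\log T)^2\big)$. So for $\sigma>1$ the endpoint condition cannot be omitted, either from Theorem 4.7 or from the original statement.
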